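# A One-Lane Threshold for Realizing the Convex Multi-Commodity Dynamic Traffic Assignment with Identical Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether solutions of the convex multi-commodity Dynamic Traffic Assignment (DTA) problem can be driven by actual vehicles. The convex formulation lets one commodity pass through another inside a cell, whereas vehicles are indivisible and need different lanes to pass. We consider identical vehicles under Newell's car-following rule, with instantaneous lane changes, on-ramps that release vehicles in any order, and free-flow times compatible with the time step. In this model the discrepancy is worth exactly one lane. On every network with sufficiently long cells, and for any number of commodities, a solution that leaves $1+\delta$ lanes unused in each cell can be converted in polynomial time into collision-free trajectories. The total travel time, counted in time steps, does not increase, and $\delta\to0$ in the fluid limit. Conversely, for every $L\ge2$ and $r<1$, there are networks of $n$ cells, each with $L$ lanes, on which all collision-free trajectories cost $\Omega(n)$ times as much as a solution that leaves $r$ lanes unused. Below one lane, it is also NP-hard to come within a factor $n^{1-\zeta}$, for any $\zeta>0$, of the best trajectories that keep such a reserve.

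## I. Introduction

Since the work of Merchant and Nemhauser [1], a central aim of research on Dynamic Traffic Assignment (DTA) has been a formulation that is both tractable and physically meaningful. For a single commodity on the Cell Transmission Model (CTM) [2], this aim has largely been met. Relaxing the demand and supply constraints gives a convex program [3], whose solutions can be enforced by speed limits, ramp metering, and routing [4], [5]. Sipione, Como, and Nilsson recently carried this approach over to several commodities, first with fixed routing [6] and then for the full Multi-Commodity DTA (MC-DTA) [7].

Their tightness result gives each commodity its own speed limit. Indeed, in the examples of [7] it is optimal to stop one commodity while another flows through the same cell. On a road, however, a single stopped vehicle closes a whole lane. The usual remedy is to impose First-In-First-Out (FIFO) order, which destroys convexity [8] and leads to branch-and-bound methods [9]. It also forbids the overtaking that multi-lane roads do allow.

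The closest guarantees we know concern other models. For quickest multi-commodity flows, all intermediate waiting, and with it all overtaking on a link, can be removed by doubling the horizon [10], and the factor two is tight [11]. Packets can be scheduled with bounded buffers at a constant-factor loss in makespan [12], and fluid solutions can be rounded to schedules of asymptotically optimal makespan [13]. In these models, waiting traffic takes no capacity away from moving traffic.

In this paper, we compare the convex MC-DTA with the optimization of individual trajectories on multi-lane roads. Vehicles are identical, the fundamental diagram is triangular, lane changes are instantaneous, and on-ramps impose no order. Say that a solution has *reserve* $r$ if it remains feasible when $r$ lanes, possibly a fractional number, are removed from every cell. We prove that there is a threshold at $r=1$.

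- If $r>1$ and the cells are long enough, every solution with reserve $r$ can be realized in polynomial time at no extra cost (Theorem 1). The required cell length is polynomial in the number of lanes, the route length, $1/(r-1)$, and the logarithm of the horizon. It does not otherwise depend on the network or on the number of commodities.
- If $r<1$, the loss can be linear in the number of cells, however long they are. Unless P = NP, no other tractable formulation does substantially better (Theorem 2). This holds for each fixed number of lanes $L\ge2$.

The constants in Theorem 1 are large, so it is best read as a statement about the fluid limit.

Section II presents the lane-level model. Section III states the convex problem and proves that a reserve above one lane suffices. Section IV gives examples showing that a reserve below one lane does not.

**Notation.** We write $\mathbb Z_+$ for the non-negative integers and $\mathbb 1$ for the all-one vector. Dropping the commodity superscript denotes summation, as in $x_i=\sum_k x_i^{(k)}$.

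## II. A Lane-Level Multi-Commodity Flow Network Model

### A. Network Model

As in [7], the network is a finite directed multigraph whose edges $i\in\mathcal E$ are *cells*, with tail $\sigma_i$ and head $\tau_i$. The cells are divided into on-ramps $\mathcal O$, off-ramps $\mathcal S$, and *road cells* $\mathcal C$. We set $n=|\mathcal C|$. On-ramps have unlimited storage and may release vehicles in any order. Off-ramps absorb every vehicle that reaches them.

Commodity $k\in\mathcal K$ may use the cells in $\mathcal E_k\subseteq\mathcal E$. Let $\mathcal A_k$ be the set of pairs of consecutive cells in $\mathcal E_k$. No such pair joins an on-ramp directly to an off-ramp.

All vehicles have jam spacing $d$, free-flow speed $v$, and backward wave speed $\omega$. Road cell $i$ has $L_i$ lanes and consists of $h$ *slots* of length $d$. A *tick* is the saturation headway $d/v+d/\omega$, and a *step* consists of $h$ ticks. Thus one lane of a cell can store $h$ vehicles, or carry $h$ vehicles per step. Crossing a cell in free flow takes $\theta=\omega/(v+\omega)<1$ steps.

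We use Newell's moving time [14]: along a cell, the clock is set back by the free-flow time from its tail. Driving then takes no clock time, and only standing does. The following assumption lets the clocks of different cells fit together.

**Assumption 1.** There are real offsets $o_a$, one for each junction $a$, such that the *lag* $\ell_i=\theta+o_{\sigma_i}-o_{\tau_i}$ lies in $\mathbb Z_+$ for every $i\in\mathcal C$.

The clock of junction $a$ shows real time minus $o_a$. A vehicle that leaves cell $i$ in step $t$ therefore enters the next cell in step $t+\ell_i$. On-ramps have lag zero.

Assumption 1 holds whenever each road, viewed as a chain of cells, has a free-flow time of a whole number of steps. It also holds, with all lags zero, on every layered network. The lags along any cycle have a positive sum.

### B. Vehicle Trajectories

Fix a horizon of $T$ steps. At the start of step $t\in\{0,\dots,T-1\}$, a number $\lambda_i^{(k)}(t)\in\mathbb Z_+$ of vehicles of commodity $k$ is released on the on-ramp $i\in\mathcal E_k$. We set $\lambda_i^{(k)}=0$ on all other cells.

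A *site* is a triple $(i,a,s)$ consisting of a road cell, a slot $0\le a<h$, and a tick $0\le s<hT$.

**Definition 1.** A *trajectory* of a vehicle of commodity $k$ follows pairs of $\mathcal A_k$ from the vehicle's on-ramp to an off-ramp. It starts in slot $0$ of its first road cell, no earlier than its release, and reaches the off-ramp before tick $hT$. From site $(i,a,s)$ it either *stands*, moving to $(i,a,s+1)$, or *drives*, moving to $(i,a+1,s)$. Driving from slot $h-1$ leads to slot $0$ of the next cell, or to the off-ramp, at tick $s+h\ell_i$.

A *schedule* gives every vehicle a trajectory, so that each site of cell $i$ is visited by at most $L_i$ vehicles.

For $L_i=1$, a follower enters slot $a$ at least one tick after its leader enters slot $a+1$. In real time this is a delay of $d/\omega$, so we recover Newell's car-following rule [15] in the lattice form of [16]. In particular, passing is impossible. For $L_i>1$, the visitors of a site take distinct lanes, and lanes may be reassigned freely between sites, as in the automaton of [17].

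### C. Optimal Lane-Level Dynamic Traffic Assignment

Given a schedule, let $f_{ij}^{(k)}(t)$ count the vehicles of commodity $k$ that leave $i$ for $j$ in step $t$. Let $x_i^{(k)}(t)$ count those standing in $i$ when step $t$ begins, before the new releases. For $i\in\mathcal O\cup\mathcal C$, these counts satisfy

$$x_i^{(k)}(t+1)=x_i^{(k)}(t)+y_i^{(k)}(t)-z_i^{(k)}(t),\tag{1}$$

$$y_i^{(k)}(t)=\lambda_i^{(k)}(t)+\sum_j f_{ji}^{(k)}(t-\ell_j),\qquad z_i^{(k)}(t)=\sum_j f_{ij}^{(k)}(t),\tag{2}$$

$$x\ge0,\qquad f\ge0,\qquad x(0)=x(T)=0.\tag{3}$$

Here $f_{ij}^{(k)}(t)=0$ unless $(i,j)\in\mathcal A_k$ and $0\le t<T-\ell_i$. The cost is the standing time plus the driving time,

$$J=\sum_t\Big(\sum_{i\in\mathcal O\cup\mathcal C}x_i(t)+\theta\sum_{i\in\mathcal C}z_i(t)\Big).\tag{4}$$

This is the total travel time, with each arrival rounded down to the start of its step.

**Problem 1 (Lane-level MC-DTA).** Minimize $J$ over all schedules.

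We denote the optimal value by $J^*$.

## III. Tight Convexification with One Lane in Reserve

The convex problem keeps only the cell-level variables and allows them to be fractional.

**Problem 2 (Convex MC-DTA with reserve $r$).** Minimize (4) over real $(x,f)$ subject to (1)–(3) and

$$y_i(t)\le h(L_i-r)-x_i(t),\qquad i\in\mathcal C,\quad 0\le t<T.\tag{5}$$

We call a feasible point a *plan with reserve $r$*, and denote the optimal value by $\bar J(r)$.

For $r=0$, this is the moving-time discretization of the relaxation in [7], for identical vehicles with linear demand and affine supply. In terms of densities and flows, the constraints of that relaxation read $q^{(k)}\le v\rho^{(k)}$ and $q\le\omega(L_i/d-\rho)$. Integrating the first along a free-flow characteristic gives $x\ge0$. Integrating the second along a backward wave gives (5).

The sites of cell $i$ in step $t$ form an $h\times h$ *block*. We say that site $(i,a,ht+s)$ lies in *column* $a$ and *row* $s$ of this block. The backward wave is the *diagonal* $a+s=h-1$.

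**Proposition 1.** The counts of every schedule form a plan with reserve $0$. Hence $\bar J(0)\le J^*$.

*Proof.* A vehicle counted by $x_i(t)+y_i(t)$ enters the block in row $0$ or column $0$, and leaves it from row $h-1$ or column $h-1$. Each move raises $a+s$ by one, so the vehicle visits the diagonal. The diagonal has $h$ sites, each with at most $L_i$ visitors. ∎

The converse rests on a simple observation. A plan uses a fractional number of lanes for standing and another for driving. If both are rounded up, the total grows by less than two, so it fits on the road when the reserve is one. The difficulty is to make these local allocations agree along entire trips, for many commodities at once, without losing more capacity.

We need three tools. The first is the rounding argument of Beck and Fiala [18], in a form close to [19].

**Lemma 1.** Let the coordinates of $\xi\ge0$ be partitioned into groups, each with an integer sum. Let $W$ be a non-negative matrix with column sums at most $s>0$, and fix a linear cost. In polynomial time one can find an integer vector $\xi'\ge0$ with the same group sums, no larger cost, and $\|W(\xi'-\xi)\|_\infty\le2s$.

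*Proof.* Let $\Phi\neq\emptyset$ be the current set of non-integer coordinates. A group that meets $\Phi$ does so at least twice, so there are at most $|\Phi|/2$ such groups. Call a row of $W$ active if its sum over $\Phi$ exceeds $2s$. Fewer than $|\Phi|/2$ rows are active.

Hence some non-zero direction supported on $\Phi$ preserves all group sums and all active rows. Choose its sign so that the cost does not increase, move until a coordinate in $\Phi$ becomes an integer, and repeat.

No coordinate leaves its initial unit interval. A row keeps its value while it is active, and therefore changes by at most $2s$ in total. ∎

The second tool is a case of the decomposition theorem of Baum and Trotter [20].

**Lemma 2.** Consider a family of directed paths in an oriented tree. Suppose that each arc $e$ lies on at most $Bm_e$ paths, where $B$ and $m_e$ are positive integers. In polynomial time the paths can be colored with $B$ colors so that each arc $e$ lies on at most $m_e$ paths of each color.

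*Proof.* The arc–path incidence matrix $W$ is a network matrix, hence totally unimodular [21, Ch. 19]. The polytope
$$\{\xi:\ 0\le\xi\le\mathbb 1,\ \ W\mathbb 1-(B-1)m\le W\xi\le m\}$$
contains $\mathbb 1/B$, so it has an integer vertex. Take this vertex as one color class and continue with $B-1$ colors. ∎

The third tool uses one lane to reorder vehicles. It is a road version of the time-slot interchanger of telephone switching [22].

**Lemma 3.** Consider a stretch of at least $2B(L_i-1)$ consecutive slots of cell $i$. Each vehicle has a prescribed tick $s$ for entering the stretch and a prescribed tick $s'$ for leaving it, with $s<s'<s+2B$. Suppose that in each tick at most $L_i-1$ vehicles enter and at most $L_i-1$ leave. Then all prescribed ticks can be met with at most $L_i$ visitors per site.

*Proof.* Each vehicle drives to some slot in tick $s$, stands there, and drives out in tick $s'$. We choose the slots tick by tick, keeping at most one standing vehicle in each slot.

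In a given tick, pair as many entering vehicles as possible with leaving ones. A paired entering vehicle takes its partner's slot. The other entering vehicles take distinct empty slots. These exist because all vehicles present entered during the last $2B$ ticks, so there are at most $2B(L_i-1)$ of them.

If a pair shares slot $a$, the entering vehicle drives into the slots up to $a$, and the leaving vehicle drives into the slots after $a$. Each pair, and each unpaired vehicle, thus drives into a given site at most once. There are at most $L_i-1$ pairs and unpaired vehicles in total. The only other possible visitor of a site is the vehicle already standing there. ∎

The time-expanded graph has arcs $(i,t)\to(i,t+1)$ and $(i,t)\to(j,t+\ell_i)$. It is acyclic by Assumption 1, and a plan is a multi-commodity flow on it. An *itinerary* of a plan consists of a commodity and a path from one of its releases to an off-ramp, along arcs on which that commodity has positive flow.

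A plan has *depth* at most $D$ if no itinerary passes through more than $D$ cells, counted with repetition. One may always take $D=|\mathcal E|T$. If every $\mathcal E_k$ is acyclic, one may take the number of cells on the longest route.

**Theorem 1.** Let Assumption 1 hold. Let $0<\delta\le1$, let $D$ be a positive integer, and set
$$L=\max_iL_i,\qquad \Lambda=1+\lceil\log_2T\rceil,\qquad \Delta=16D\Lambda^2,\qquad B=\lceil4\Delta/\delta\rceil .$$
Suppose that
$$h\ge 4LB(4L+2D+1)/\delta.\tag{6}$$
Then for every plan $(\bar x,\bar f)$ with reserve $1+\delta$ and depth at most $D$, there is a schedule such that:

(i) its cost is at most that of the plan;

(ii) each of its counts $x_i^{(k)}(t)$, $y_i^{(k)}(t)$, $z_i^{(k)}(t)$ differs from the planned value by at most $\Delta$.

The schedule can be computed in time polynomial in $h$, the size of the plan, and the number of vehicles. In particular, if an optimal plan with reserve $1+\delta$ has depth at most $D$, then
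$$\bar J(0)\le J^*\le\bar J(1+\delta).$$

*Proof.* **Step 1: lanes.** For $\chi\ge0$, let $m(\chi)=\lceil\chi/h+\delta/2\rceil\ge1$. By (1) and (5),
$$\bar x_i(t)+\bar y_i(t)=\bar x_i(t+1)+\bar z_i(t)\le h(L_i-1-\delta).$$
Each ceiling adds less than one, so both sums below are integers smaller than $L_i+1$:
$$m(\bar x_i(t))+m(\bar y_i(t))\le L_i,\qquad m(\bar x_i(t+1))+m(\bar z_i(t))\le L_i.\tag{7}$$
In particular, each of the four terms is at most $L_i-1$.

**Step 2: itineraries and bands.** Let $Z=2LB$, $Q=\lfloor(h-2Z)/B\rfloor$, and $P=Q-2D$. For $0\le q<Q$, *band* $q$ of a block consists of the rows $Z+qB+j$ with $0\le j<B$. By (6),
$$PB\ge h-(4L+2D+1)B\ge h\Big(1-\frac{\delta}{4L}\Big).\tag{8}$$

Decompose the plan into polynomially many weighted itineraries. Split each itinerary into $P$ copies of equal weight, indexed by $b\in\{0,\dots,P-1\}$. For copy $b$, assign band $b+2\nu-1$ to its visit to the $\nu$-th road cell. Assign bands $b+2\nu-2$ and $b+2\nu$ to the junction passages before and after that visit. All these numbers lie in $\{0,\dots,Q-1\}$.

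Apply Lemma 1 to the weights of the copies, with cost (4). There is one group for each commodity, on-ramp, and release step. The rows of $W$ count entries, and separately exits, during each dyadic subinterval of $\{0,\dots,2^{\Lambda-1}-1\}$. We include such rows for each pair (road cell, band), and for each pair (cell in $\mathcal O\cup\mathcal C$, commodity).

A step lies in $\Lambda$ dyadic intervals, so the column sums are at most $4D\Lambda$. Each row therefore changes by at most $8D\Lambda$. A volume equals the earlier entries minus the earlier exits, and an initial interval of steps is a disjoint union of at most $\Lambda$ dyadic intervals. Hence all volumes, inflows, and outflows, whether by band or by commodity, change by at most $\Delta$.

The integer weights assign a copy to every vehicle. Claims (i) and (ii) follow once we construct a schedule in which each vehicle follows its itinerary.

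Let $\chi$ be one of $\bar x_i(t)$, $\bar y_i(t)$, $\bar z_i(t)$, with $i\in\mathcal C$. An itinerary meets $(i,t)$ at most once, and its copies have distinct bands there. Before rounding, a single band thus carries at most $\chi/P$ of this quantity. Since $\chi\le h(L-1)$, inequality (8) gives $\chi/(PB)\le\chi/h+\delta/4$. After rounding, a single band therefore carries at most
$$\chi/P+\Delta\le B(\chi/h+\delta/2)\le Bm(\chi).\tag{9}$$

**Step 3: rows.** We now color all visits and passages. Color $j$ in band $q$ stands for row $Z+qB+j$.

Fix a road cell $i$ and a band. Take the directed path $0\to1\to\dots\to T-1$, and attach one incoming and one outgoing pendant arc to each node. The result is an oriented tree. A visit that enters in step $t$ and exits in step $t'$ is the directed path from the incoming arc at $t$ to the outgoing arc at $t'$. By (9) and Lemma 2, each visit receives a row, its *own row*, with the following property.

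(R1) Among the visits to $i$ with a given own row, at most $m(\bar y_i(t))$ enter in step $t$, at most $m(\bar z_i(t))$ exit in step $t$, and at most $m(\bar x_i(t))$ are present when step $t$ begins.

Next fix a junction, a step on its clock, and a band. The incident cells form an oriented star, in which passages are directed paths. By (7) and (9), at most $B(L_i-1)$ of these passages use a given road cell $i$. Apply Lemma 2, with $m_e$ equal to the number of vehicles on the arcs that represent ramps. Each passage receives a row, with the following property.

(R2) In each step, at most $L_i-1$ passages into $i$, and at most $L_i-1$ passages out of $i$, have any given row.

**Step 4: trajectories.** Consider a visit to $i$ from step $t$ to step $t'$, with own row $s$. Let $s^-$ and $s^+$ be the rows of the passages before and after it. The three rows lie in consecutive bands, so
$$0<s-s^-<2B,\qquad 0<s^+-s<2B.$$
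The vehicle moves as follows.

1. In step $t$, it enters the first $Z$ slots in row $s^-$ and leaves them in row $s$.
2. It drives to the diagonal, that is, to column $h-1-s\in[Z,h-1-Z]$.
3. It stands there for $t'-t$ whole steps, and then drives on in row $s$.
4. In step $t'$, it enters the last $Z$ slots in row $s$ and leaves them in row $s^+$.

Lags are whole steps, and consecutive visits share the row of the passage between them. The pieces therefore join into a trajectory that follows the itinerary.

It remains to bound the number of visitors of each site. By (R1), (R2), and (7), Lemma 3 applies to the first $Z$ slots and to the last $Z$ slots of every cell. Consider any other site, in column $a$ and row $s$ of the block of step $t$.

If $a+s\le h-1$, each visitor either entered in step $t$ and has own row $s$, or was present at the start of step $t$ and has own row $h-1-a$. There are at most $m(\bar y_i(t))+m(\bar x_i(t))\le L_i$ such vehicles.

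If $a+s>h-1$, each visitor either exits in step $t$ and has own row $s$, or is present at the start of step $t+1$ and has own row $h-1-a$. There are at most $m(\bar z_i(t))+m(\bar x_i(t+1))\le L_i$ such vehicles. ∎

The proof applies unchanged to any other linear cost, such as travel time weighted by commodity.

The construction also shows what takes the place of commodity-dependent speed limits. Between two consecutive backward waves, some lanes in the middle part of a cell move at free-flow speed and the others stand still. The commodities differ only in the lanes to which they are sent.

**Corollary 1.** Fix a network satisfying Assumption 1, a horizon, and rational inflow rates $\lambda^\circ$. Let $h\to\infty$ along values for which $\lambda=h\lambda^\circ$ is integer. If Problem 2 is feasible for some reserve $r_0>1$, then
$$\frac{\bar J(0)}h\le\frac{J^*}h\le\frac{\bar J(1)}h+O(h^{-1/2}).$$

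*Proof.* The function $r\mapsto\bar J(r)/h$ does not depend on $h$. It is finite and convex on $[0,r_0]$, so $\bar J(1+\delta)/h\le\bar J(1)/h+O(\delta)$. With $D=|\mathcal E|T$, condition (6) holds for some $\delta=O(h^{-1/2})$. ∎

Thus, in the fluid limit and under this feasibility condition, vehicles do at least as well as the convex optimum of the network with one lane fewer per road.

## IV. Examples

### A. An Analytical Example

We first isolate the effect that Problem 2 misses. A vehicle *holds* a cell during a window of consecutive steps if it enters the cell before the window and leaves it after the window.

**Lemma 4.** If a vehicle holds road cell $i$ during a window of $M$ steps, then at most $h(L_i-1)(M+1)$ vehicles both enter and leave $i$ within the window.

*Proof.* The sites of the cell in the window form a grid with $h$ columns and $hM$ rows. The holder's trajectory joins the first row to the last and has at most $h(M+1)$ sites. Each of the other trajectories joins the first column to the last, so it shares a site with the holder. Each such site admits at most $L_i-1$ further visitors. ∎

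Take a three-lane cell. Suppose that a plan stores $0.1h$ vehicles of one commodity in it while a second commodity crosses at $2.1h$ vehicles per step. The plan uses only $2.2$ lanes. Yet by Lemma 4, no schedule can follow it for more than $20$ steps, whatever the value of $h$. If the second commodity crosses at $1.8h$ vehicles per step, the reserve is $1.1$, and (7) allots one standing lane and two moving lanes.

This shows that a particular plan can be unrealizable. It leaves open that a different schedule is almost as cheap. We now rule this out.

### B. A Worst-Case Example

Fix $L\ge2$ and $0\le r<1$. Choose an integer $\kappa\ge2/(1-r)$ and put
$$\varepsilon=1/\kappa,\qquad c=L-1+\varepsilon,\qquad g=2\kappa,\qquad \eta=1/(4g^2L).$$

Let $H$ be a graph on $N$ vertices, partitioned into non-empty classes $V_1,\dots,V_p$. Call $H$ *good* if some independent set meets every class. Call it *bad* if every independent set meets at most $\eta p$ classes.

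Set $\gamma=1/(10g\kappa^2L^2N^3)$. Let $M>2L/\gamma$ be a multiple of $N$, and put
$$F=5gLM,\qquad A=c\kappa F,\qquad\beta=\varepsilon/(NA).$$
Note that $c\kappa$ is an integer. Let $h$ be any multiple of $\kappa NA$. From now on, volumes are measured in *units* of $h$ vehicles, and rates in units per step.

**Network.** Every road cell has $L$ lanes. Each class has $g$ *gates*, numbered $1,\dots,g$, and each gate is a chain of $M$ cells. There are also $g-1$ *stages*, shared by all classes. A stage consists of two junctions joined by parallel cells called *bays*, with $A$ bays for each vertex of $H$.

For $1\le e<g$, every gate numbered $e$ ends at the tail of stage $e$, and every gate numbered $e+1$ starts at its head. Every junction has one on-ramp and one off-ramp. The network is layered, and we take all lags to be zero. It has $n=pgM+(g-1)NA$ road cells, so
$$M\le n\le c_1NM.\tag{10}$$
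Here and below, $c_1,c_2,c_3$ are positive constants that depend only on $L$ and $r$.

**Inflows.** The inflows last for $M$ *periods*. Each period has $g$ *phases* of $F$ steps. In phase $\varphi\in\{1,\dots,g\}$, the gates numbered $g+1-\varphi$ are *busy*. There are four kinds of commodities.

- Each class $j$ has a *main* commodity, released at rate $c$ in phases $1,\dots,g-1$. It must cross all gates of class $j$ in order, and in each stage it may use any bay of a vertex in $V_j$.
- Each gate cell has a *cross* commodity, released at rate $c$ while the gate is busy. It crosses only that cell.
- Each bay has a *through* commodity, released at rate $L-1$ in every phase. It crosses only that bay.
- Any two bays of the same stage that belong to adjacent vertices of $H$ have a *pair* commodity, released at rate $\beta$ in every phase. It crosses either one of the two bays.

The horizon is any $T\ge MgF$. Let $C=2hLnMgF$.

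**Proposition 2.** For every $H$, we have $\bar J(r)\le C$. If $H$ is good, some schedule has cost at most $C$ and counts with reserve $r$.

*Proof.* Choose $u_j\in V_j$ for each $j$, forming an independent set if $H$ is good. Split the main traffic of class $j$ released in each step into $c\kappa$ batches of $\varepsilon$ units. A phase then has $A$ batches. In every stage, send them through the $A$ bays of $u_j$, one batch per bay.

A batch released in phase $\varphi$ drives to stage $g-\varphi$, stands there for $F$ steps, and then drives to its off-ramp. No other traffic waits. Each pair commodity uses one of its two bays. If $H$ is good, it uses a bay whose vertex was not chosen.

In phase $\varphi$, the gates upstream of the busy ones carry only the main traffic released in phase $\varphi$. The busy gates carry only cross traffic. The gates downstream carry only the main traffic released in phase $\varphi-1$. So every gate cell has load $x_i+y_i\le c$.

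A bay is used by at most one batch in each phase, and it receives pair traffic at rate at most $NA\beta=\varepsilon$. Its load is at most $L-1+2\varepsilon\le L-r$. We thus have a plan with reserve $r$. It ends by step $MgF$, and each road cell contributes at most $2hL$ per step to (4). Its cost is therefore at most $C$.

Now let $H$ be good. For each main or cross commodity, number the vehicles released in a step as $\nu=0,\dots,ch-1$, and let vehicle $\nu$ drive in row $\nu\bmod h$. This puts at most $L$ vehicles in each row of a gate cell. Form the batches from consecutive numbers, so that the vehicles of a batch have distinct rows.

A main vehicle in row $s$ makes its stop in column $h-1-s$. The trajectories of a batch are then disjoint. Indeed, they use distinct rows and distinct columns, and in each block the driving and standing parts lie on opposite sides of the diagonal.

Give the through traffic $L-1$ vehicles per row. In each bay, give distinct rows to the at most $\varepsilon h$ pair vehicles of a step. No bay carries both main and pair traffic, so no site has more than $L$ visitors. ∎

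**Proposition 3.** If $H$ is bad, every schedule has cost at least $c_2\,nC/N^9$.

*Proof.* The *backlog* of a commodity at time $t$ is the amount released before step $t$ that has not left before step $t$. Let $X(t)$ be the total backlog, in units. Since the lags are zero, $J\ge h\sum_tX(t)$. By Proposition 1, a road cell stores at most $L$ units, and it receives and discharges at most $L$ units per step.

For a period that starts at $t_0$, write $t_\varphi=t_0+\varphi F$. Call the period *calm* if $X(t_\varphi)\le\gamma M^2$ for $\varphi=1,\dots,g$. We will show that the main backlog grows in every calm period, so that many periods cannot be calm.

**Step 1: few classes can use the bays for storage.** Fix a calm period and $1\le\varphi<g$. Consider stage $g-\varphi$ and the window formed by the last $M$ steps of phase $\varphi$. Call a vertex *heavy* if at least $R=M/N$ of its bays in this stage are held during the window.

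Suppose that two heavy vertices are adjacent, and select $R$ held bays of each. The through and pair commodities confined to these $2R$ bays release $M(2R(L-1)+\beta R^2)$ units during the window. By Lemma 4, at most $2R(L-1)(M+1)$ of these units leave before $t_\varphi$. Since $A\le5g\kappa L^2M$, we have $M\beta R^2\ge2\gamma M^2$. Hence
$$X(t_\varphi)\ge2\gamma M^2-2LM>\gamma M^2,$$
which contradicts calmness.

The heavy vertices therefore form an independent set, and they meet at most $\eta p$ classes. Call a class *starved* if it contains no heavy vertex for any of the $g-1$ values of $\varphi$. At least $(1-g\eta)p$ classes are starved.

A starved class has fewer than $M$ held bays in stage $g-\varphi$, and these store at most $LM$ units. Any of its main vehicles standing in another bay of that stage at time $t_\varphi$ left the preceding gate during the window. There are at most $LM$ such units. So at time $t_\varphi$ the class has at most $2LM$ main units in stage $g-\varphi$.

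**Step 2: a starved class falls behind.** Fix a starved class. Let $U(t)$ be the amount of its main traffic that has left the network before step $t$.

In phase $\varphi$, the busy gate of the class has $M$ cross commodities. One of them has backlog at most $\gamma M\le M$ at time $t_\varphi$. Let $i_\varphi$ be its cell, and let $I_\varphi(t)$ be the main inflow to $i_\varphi$ before step $t$. At least $cF-M$ cross units enter $i_\varphi$ during the phase, so
$$I_\varphi(t_\varphi)-I_\varphi(t_{\varphi-1})\le(L-c)F+M.$$

Cell $i_1$ lies in the last gate. Cell $i_{\varphi+1}$ lies upstream of $i_\varphi$, and between their entrances there are only parts of two gates and stage $g-\varphi$. A gate stores at most $LM$ units. Therefore
$$I_1(t_0)\le U(t_0)+LM,\qquad I_{\varphi+1}(t_\varphi)\le I_\varphi(t_\varphi)+4LM,\qquad U(t_g)\le I_g(t_g).$$
Adding all these inequalities gives
$$U(t_g)-U(t_0)\le g(L-c)F+5gLM=g(1-\varepsilon)F+F.$$

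The class releases $(g-1)cF$ main units per period. Since $c\ge1+\varepsilon$ and $g\varepsilon=2$,
$$(g-1)c-g(1-\varepsilon)\ge 3-\varepsilon\ge2.$$
So the main backlog of the class grows by at least $F$ during the period.

**Step 3: many periods are not calm.** In any period, the main backlog of one class falls by at most $gLF$. In a calm period, the total main backlog thus grows by at least
$$(1-g\eta)pF-g\eta p\cdot gLF\ge pF/2.$$
In any other period it falls by at most $pgLF$.

Let $M'$ be the number of periods that are not calm. If $M'<M$, consider the end of the last calm period. The backlog there is at most $\gamma M^2\le pFM/4$, so
$$(M-M')\,pF/2-M'pgLF\le pFM/4.$$
Hence $M'\ge M/(4gL+2)$. This bound also holds if $M'=M$.

**Step 4: the cost.** The plan of Proposition 2 sends all traffic into a road cell in the step of its release. So at most $Ln$ units are released per step, and $X$ rises by at most $Ln$ per step.

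If $X(t_\varphi)>\gamma M^2$, it follows that $X(t_\varphi-j)\ge\gamma M^2/2$ for all integers $0\le j\le\gamma M^2/(2Ln)$. By (10), these times lie in $(t_{\varphi-1},t_\varphi]$, so different periods contribute different times. Consequently,
$$J\ge h\cdot\frac M{4gL+2}\cdot\frac{\gamma M^2}{2Ln}\cdot\frac{\gamma M^2}2 .$$
Dividing by $C=10hg^2L^2nM^2$ and using (10), we obtain
$$\frac JC\ge c_3\frac{M^3}{N^6n^2}\ge c_2\frac n{N^9}.\qquad ∎$$

**Theorem 2.** Fix $L\ge2$ and $0\le r<1$. The following statements hold for acyclic networks that satisfy Assumption 1 and have exactly $L$ lanes in every road cell.

(i) There is a constant $c_0>0$ such that, for arbitrarily large $n$, some network with $n$ road cells and fixed inflow rates satisfies
$$0<\bar J(r)<\infty\qquad\text{and}\qquad J^*\ge c_0\,n\,\bar J(r)$$
for all sufficiently long horizons and for arbitrarily large $h$.

(ii) For every $\zeta>0$, it is NP-hard to distinguish between the following two cases, given an instance and a number $C$:

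- some schedule has counts with reserve $r$ and cost at most $C$;
- every schedule has cost greater than $n^{1-\zeta}C$.

This remains true when $h$, $T$, and the inflows are written in unary.

*Proof.* (i) Let $H$ be the complete graph on $1/\eta$ vertices, with one vertex per class. This graph is bad, and its size depends only on $L$ and $r$. Apply Propositions 2 and 3 and let $M\to\infty$.

(ii) We use the PCP theorem [23] in the following form. For some $\gamma_0>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a fraction $1-\gamma_0$ of the clauses.

Choose a constant $j$ with $(1-\gamma_0)^j\le\eta$, and form the graph of Feige et al. [24]. It has one class for each ordered $j$-tuple of clauses. The vertices of a class are the assignments to the variables of the tuple that satisfy all its clauses. Two vertices are adjacent if they disagree on some variable. If a class is empty, the formula is unsatisfiable, and we use the graph of part (i) instead.

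A satisfying assignment gives an independent set that meets every class, so $H$ is good. Conversely, every independent set extends to a full assignment that satisfies all tuples whose classes it meets. In the second case of the PCP theorem, $H$ is therefore bad.

Choose an admissible $M$, polynomial in $N$, with $c_2M^\zeta>N^9$. Take $h=\kappa NA$ and any polynomial $T\ge MgF$. The horizon can be made long enough for schedules to exist, since vehicles can be sent one at a time. The instance has polynomial size in unary. As $n\ge M$, Propositions 2 and 3 give the two cases. ∎

For $r>1$, by contrast, the two cases in (ii) are easy to distinguish once the cells are long enough for Theorem 1. In the first case, solving Problem 2 and applying that theorem produces a schedule of cost at most $C$.

## V. Conclusions

For identical vehicles with a triangular fundamental diagram, free lane changes, and unordered on-ramps, the convex MC-DTA is physically realizable up to one lane. With a larger reserve and sufficiently long cells, every solution can be driven at no extra cost. With a smaller reserve, the loss is unbounded in the worst case, and the lane-level problem is NP-hard to approximate.

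Three questions remain open. The first is the threshold for commodities with different speeds and lengths, which the model of [7] allows and our proofs do not cover. The second is whether one lane still suffices when lane changes take time. The third is whether condition (6) can be weakened to realistic cell lengths.
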